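# Parallel Complexity of Strongly Quasiconvex Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of rounds of simultaneous oracle calls needed to halve the distance to the solution of a pseudomonotone equilibrium problem. The feasible set is a ball of radius $10R$ in $\mathbb R^n$, and the solution lies within $R$ of its center. The bifunction is $L$-Lipschitz and strongly quasiconvex with modulus $\gamma$ in its second argument, and has Lipschitz-type constant $\eta$. Let $\kappa=L/(\gamma R)$. When each call returns the bifunction as a whole function of its second argument, the optimal number of rounds is $\min\{n,\kappa^2,1+\eta/\gamma\}$ up to logarithmic factors, whether one call or polynomially many calls are allowed per round. For minimization problems, and more generally when $210\eta\le\gamma$, we give a randomized algorithm which uses only function values, polynomially many of them, in $O(n^{1/4}\kappa)$ rounds. For local oracles and polynomially many calls, we also prove a lower bound nearly linear in $n$ for strongly quasiconvex minimization with $\kappa\ge n^{3/2}$, and a polynomial separation between Lipschitz quasiconvex and Lipschitz convex minimization.

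**Keywords** Equilibrium problems · Pseudomonotonicity · Strong quasiconvexity · Proximal point algorithms · Parallel oracle complexity

## 1 Introduction

The inequality of Ky Fan [9], known as the equilibrium problem since [3], is a common format for minimization problems, variational inequalities and noncooperative games. Its existence theory needs only quasiconvexity of the bifunction in the second argument, while most algorithms need convexity.

Iusem and Lara [13], building on [16], showed that strong quasiconvexity in the sense of Polyak [21] can replace convexity in a proximal point method. They assume pseudomonotonicity and a Lipschitz-type condition whose constant $\eta$ is related to the modulus $\gamma$ by $12\eta<\gamma$. Inertial, two-step and extragradient variants followed (see [10,22]), as well as rates of convergence in Hadamard spaces [6] and subgradient and finite-difference methods for minimization [14].

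In these methods each step waits for the previous one. We ask whether this is unavoidable: how many *rounds* are needed if polynomially many subproblems may be solved, or function values computed, in each round?

For convex minimization the question goes back to Nemirovski [18]. Sequential methods minimize a Lipschitz convex function on a ball of $\mathbb R^n$ to relative accuracy $\varepsilon$ in about $\min\{\varepsilon^{-2},n\}$ steps [19]. Up to logarithms, parallel methods need $n^{1/4}\varepsilon^{-1}$ rounds [8], and even $n^{1/3}\varepsilon^{-2/3}$ rounds [4,5]. Lower bounds appear in [1,4,7,18]; the strongest one known to us at polynomial accuracy is $\min\{\varepsilon^{-2},\sqrt n\}$, from [4]. Stationary points of weakly convex functions are considered in [17]. We know of no parallel bounds for quasiconvex or pseudomonotone problems other than the lower bounds inherited from the convex case.

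We consider problems on a ball of radius $10R$ whose solution lies within $R$ of the center, and the task of locating the solution within $R/2$. Let $L$ be the Lipschitz constant in the second argument and $\kappa=L/(\gamma R)$. For polynomially many calls per round we obtain the following results.

- (i) If a call at $x$ returns the entire function $f(x,\cdot)$, the optimal number of rounds is $\min\{n,\kappa^2,1+\eta/\gamma\}$ up to logarithmic factors, and one call per round attains it (Proposition 3.1 and Theorem 4.1).
- (ii) For minimization problems, and for equilibrium problems with $210\eta\le\gamma$, a randomized method needs only $O(n^{1/4}\kappa)$ rounds of function values (Theorem 3.1 and Corollary 3.1).
- (iii) With a local oracle, strongly quasiconvex minimization needs $\min\{\kappa^2,(\kappa n)^{2/5},n\}$ rounds. Lipschitz quasiconvex minimization to accuracy $\varepsilon LR$ in value needs $\min\{\varepsilon^{-2},n\}$ rounds. Both bounds hold up to logarithmic factors (Theorem 4.2).

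Counting rounds distinguishes classes which the usual sequential bounds do not. Those bounds rest on hyperplanes that separate an iterate from the solution, and such hyperplanes exist for convex, quasiconvex and pseudomonotone problems alike. Parallel methods rest on averaging, which preserves convexity but not quasiconvexity.

By (iii), quasiconvexity alone allows no polynomial gain from parallel computation. By (ii), strong quasiconvexity restores such a gain, so it substitutes for convexity in this respect too. By (i), the gain does not extend to the whole class of equilibrium problems, and some restriction on $\eta/\gamma$ is needed. For instance, when $\kappa=\sqrt n$, minimization takes $O(n^{3/4})$ rounds, while equilibrium problems with $\eta/\gamma=n$ take $\Omega(n/\ln^2n)$ rounds.

Section 2 collects definitions and three lemmas. Section 3 contains the assumptions, the oracle model and the algorithms. In Sect. 4 we construct the examples which give the lower bounds.

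## 2 Preliminaries and Basic Definitions

Throughout, $n\ge2$. We write $B_r$ for the closed Euclidean ball of radius $r$ centered at $0$, $P_C$ for the projection onto a closed convex set $C$, and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ are absolute.

A function $h$ on a convex set $K$ is *strongly quasiconvex with modulus* $\gamma>0$ if, for all $x,y\in K$ and $\lambda\in[0,1]$,

$$h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2. \tag{2.1}$$

Strongly convex functions have this property with the same modulus, and finite maxima preserve it. A bifunction $f:K\times K\to\mathbb R$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

The following facts are well known (see [10]). They follow from (2.1) by taking $\lambda=1/2$ and $\lambda\downarrow0$, respectively.

**Lemma 2.1** *Let $h$ satisfy (2.1).*

- *(a) If $\bar x$ minimizes $h$ on $K$, then $h(x)-h(\bar x)\ge\frac\gamma8\|x-\bar x\|^2$ for all $x\in K$.*
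- *(b) If $h$ is differentiable at $x\in\operatorname{int}K$, $w\in K$ and $h(w)\le h(x)$, then $\langle\nabla h(x),x-w\rangle\ge\frac\gamma2\|x-w\|^2$.*

Let $h:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz, $Z$ a standard Gaussian vector and $\sigma>0$. The function $h_\sigma(x)=\mathbb E\,h(x+\sigma Z)$ satisfies $|h_\sigma-h|\le\sigma\sqrt n$. Its gradient is $(1/\sigma)$-Lipschitz, and

$$\nabla h_\sigma(x)=\mathbb E\,\nabla h(x+\sigma Z)=\sigma^{-1}\mathbb E\,[h(x+\sigma Z)Z] \tag{2.2}$$

(see [8]). A single round of queries gives access to $\nabla h_\sigma$ on a whole neighborhood. This idea comes from [4,5]; we prove the version that we need.

**Lemma 2.2** *Let $A\subset\mathbb R^n$ be finite, $J\in\mathbb N$ and $\zeta,\nu\in\,]0,1]$. After one round of $O(|A|J^2n^2/(\zeta^2\nu))$ evaluations of $h$, one can answer $J$ successive requests for $\nabla h_\sigma(y)$ with $\operatorname{dist}(y,A)\le\sigma$, so that all errors are at most $\zeta$ with probability at least $1-\nu$. Each request may depend on the previous answers.*

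*Proof* Let $y=b+\sigma u$ with $b\in A$ and $\|u\|\le1$. By (2.2) and a change of variables, the random vector

$$Y=\sigma^{-1}\big(h(b+\sigma Z)-h(b)\big)(Z-u)\,e^{\langle Z,u\rangle-\|u\|^2/2}$$

has mean $\nabla h_\sigma(y)$. A second change of variables gives

$$\mathbb E\|Y\|^2\le e^{\|u\|^2}\,\mathbb E\big[\|Z+2u\|^2\|Z+u\|^2\big]=O(n^2).$$

The points at which $h$ is evaluated do not depend on $u$. For each $b\in A$ and $i\le J$, query in advance an independent batch of $O(Jn^2/(\zeta^2\nu))$ samples. Answer the $i$-th request by averaging $Y$ over the $i$-th batch of a nearest $b$. The request is independent of the $i$-th batches, so Chebyshev's inequality bounds its failure probability by $\nu/J$. $\square$

**Lemma 2.3** ([2, Lemma 2.2]) *If $v$ is uniformly distributed on the unit sphere of a $d$-dimensional subspace of $\mathbb R^n$, then $\mathbb P(\langle v,x\rangle>\delta\|x\|)\le e^{-d\delta^2/2}$ for all $x\in\mathbb R^n$ and $\delta>0$.*

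## 3 Sequential and Parallel Algorithms for Equilibrium Problems

Let $R>0$, $K=B_{10R}$ and $f:K\times K\to\mathbb R$. We consider the problem

$$\text{find }\bar x\in K:\quad f(\bar x,y)\ge0,\quad\forall y\in K, \tag{3.1}$$

under the following assumptions.

- (H1) For all $x,y\in K$, $f(x,x)=0$, $f(x,\cdot)$ is lower semicontinuous and $f(\cdot,y)$ is upper semicontinuous.
- (H2) $f$ is pseudomonotone.
- (H3) Each $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma>0$.
- (H4) $f(x,z)-f(x,y)-f(y,z)\le\eta(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z\in K$, where $\eta\ge0$.
- (H5) Each $f(x,\cdot)$ is $L$-Lipschitz.
- (H6) The solution $\bar x$ belongs to $B_R$.

Under (H1)–(H3) the solution exists and is unique [13, Proposition 3.1], and (H2) gives $f(y,\bar x)\le0$ for all $y\in K$. Assumptions (H1)–(H4) are taken from [13], but we impose no relation between $\eta$ and $\gamma$. Minimization of a function $h$ corresponds to $f(x,y)=h(y)-h(x)$ and $\eta=0$. We set

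$$\kappa=\frac L{\gamma R},\qquad\tau=\frac\eta\gamma,\qquad\vartheta=\min\{\kappa^2,1+\tau\}.$$

Applying (2.1) to a diameter of $K$ shows that $\kappa\ge1$.

An algorithm with $D$ *rounds* and *width* $Q$ knows $n,R,\gamma,\eta,L$. In each round it submits at most $Q$ queries, which are measurable functions of earlier answers and of a random seed. It *halves the distance* if, for every admissible problem, its output $\hat x$ satisfies $\|\hat x-\bar x\|\le R/2$ with probability at least $2/3$. We use three oracles.

- The *section oracle* returns the entire function $f(x,\cdot)$. One call suffices to solve any proximal subproblem for $f(x,\cdot)$ exactly.
- The *value oracle* returns $f(x,y)$, or $h(x)$ for a minimization problem.
- The *local oracle*, for minimization problems, returns the germ of $h$ at $x$. This determines the value and all derivatives or local subdifferentials at $x$.

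We first record what width one achieves. The proof adapts the classical relaxation and center of gravity methods (see [19,20]).

**Proposition 3.1** *Under (H1)–(H6), a deterministic algorithm halves the distance with $O(\min\{\vartheta,\,n\ln(n\vartheta)\})$ calls to the section oracle.*

*Proof* Let $x\in K$, $0<\rho\le R$ and $s(\rho)=\rho^2/(28R\sqrt\vartheta)$. We claim that two calls yield a section $f(y,\cdot)$ and a unit vector $g$ such that

$$w\in K,\ \ f(y,w)\le0,\ \ \|w-x\|\ge\rho\quad\Longrightarrow\quad\langle g,w-x\rangle\ge s(\rho). \tag{3.2}$$

In each case below, $C$ is a sublevel set of $f(y,\cdot)$ and $g$ is the unit vector along $P_Cx-x$. Thus $\langle g,u-x\rangle\ge\operatorname{dist}(x,C)$ for $u\in C$. If $C=\emptyset$, the premise of (3.2) never holds and $g$ is arbitrary.

Suppose that $\vartheta=\kappa^2$. Take $y=x$ and $C=\{f(x,\cdot)\le-\gamma\rho^2/8\}$. Then $(x+w)/2\in C$ by (H3), and $\operatorname{dist}(x,C)\ge\gamma\rho^2/(8L)$ by (H5). This gives (3.2).

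Suppose that $\vartheta=1+\tau$. Put $\eta'=\eta+\gamma$ and $s'=\rho/(28\sqrt\vartheta)\ge s(\rho)$. Let $y$ minimize $f(x,\cdot)+4\eta'\|\cdot-x\|^2$ on $K$, and let $r=\|y-x\|$. By (H4), for every $u\in K$,

$$f(y,u)\ge4\eta'(r^2-\|u-x\|^2)-\eta'r^2-\eta'\|u-y\|^2\ge\eta'r^2-6\eta'\|u-x\|^2.$$

If $r\ge3s'$, take $C=\{f(y,\cdot)\le0\}$. It contains $w$, and $\operatorname{dist}(x,C)\ge r/\sqrt6\ge s'$. If $r<3s'$, take $C=\{f(y,\cdot)\le-\gamma\rho^2/32\}$, so that $\operatorname{dist}(x,C)\ge2s'$. Since $\|w-y\|\ge\rho/2$, we have $(y+w)/2\in C$, and hence $\langle g,w-x\rangle\ge4s'-r\ge s'$. The claim is proved.

Now take $\rho=R/4$ and $s=s(\rho)$, and iterate $x\leftarrow P_K(x+sg)$ from $0$. If $\|x-\bar x\|\ge R/4$, then (3.2) with $w=\bar x$ shows that $\|x-\bar x\|^2$ drops by at least $s^2$. Otherwise the next iterate is within $R/2$ of $\bar x$. Hence $\lceil R^2/s^2\rceil=O(\vartheta)$ iterations suffice.

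Alternatively, take $m\in\mathbb N$, $\rho=R/(4m)$ and $C_0=B_R$. For $i\le m$, apply the claim at the centroid $x^i$ of $C_{i-1}$, obtaining $y^i$ and $g^i$, and let $C_i=\{u\in C_{i-1}:\langle g^i,u-x^i\rangle\ge0\}$. Each cut retains at most a fraction $1-1/e$ of the volume [11].

The convex set $W=\{w\in B_R:f(y^i,w)\le0,\ i\le m\}$ contains $\bar x$. If some $w\in W$ were at distance at least $\rho$ from every $x^i$, then $C_m$ would contain $w+\frac{s(\rho)}{2R}(B_R-w)$. This is impossible when $m>3n\ln(2R/s(\rho))$, which holds for some $m=O(n\ln(n\vartheta))$. Then $W$ is covered by $m$ balls of radius $\rho$. Being convex, it has diameter at most $2m\rho=R/2$, and we output any of its points. $\square$

We turn to the parallel method, beginning with minimization. Until the end of the proof of Theorem 3.1 we assume:

- (M) $h$ is $L$-Lipschitz and strongly quasiconvex with modulus $\gamma$ on $B_{8R}$, and its minimizer $\bar x$ belongs to $B_R$.

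We rescale so that $R=L=1$ and $\gamma=1/\kappa\le1$. We extend $h$ to $\mathbb R^n$ as $h\circ P_{B_8}$, which is $1$-Lipschitz and has the same minimum value.

The function $h_\sigma$ need not be quasiconvex. However, the inequality in Lemma 2.1(b) is linear in the gradient, and it survives averaging.

**Proposition 3.2** *Under (M), if $\|x-\bar x\|\le3$, then*

$$\langle\nabla h_\sigma(x),x-\bar x\rangle\ge\frac\gamma2\|x-\bar x\|^2-4\sigma\sqrt n. \tag{3.3}$$

*Proof* Let $X=x+\sigma Z$. Almost surely,

$$\langle\nabla h(X),x-\bar x\rangle\ge\frac\gamma2\|x-\bar x\|^2-4\sigma\|Z\|.$$

Indeed, if $\sigma\|Z\|<4$, then $X\in\operatorname{int}B_8$. By Lemma 2.1(b) the left side is at least $\frac\gamma2\|X-\bar x\|^2-\sigma\|Z\|$, and $\|X-\bar x\|^2\ge\|x-\bar x\|^2-6\sigma\|Z\|$. If $\sigma\|Z\|\ge4$, the left side is at least $-3$ and the right side is below $-3$. Now take expectations. $\square$

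The method also needs a starting point with a moderately small value. We obtain it from the normalized subgradient method for quasiconvex functions (see [15]), run with function values only.

**Proposition 3.3** *Under (M), let $\Delta,\nu\in\,]0,1]$. With probability at least $1-\nu$, a point $x\in B_1$ with $h(x)\le h(\bar x)+\Delta$ can be found in $O(\Delta^{-2})$ rounds of value queries, of width polynomial in $n,\kappa,1/\Delta,1/\nu$.*

*Proof* Let $\sigma_0=\gamma\Delta^3/(256\sqrt n)$. Take $x\in B_1$ with $h(x)>h(\bar x)+\Delta$, a vector $e$ with $\|e\|\le\Delta/2$, and $X=x+\sigma_0Z$. Note that $\Delta/2\le\|x-\bar x-e\|\le3$.

If $\|X-x\|\le\Delta/4$, the point $w=\bar x+e+X-x$ satisfies $h(w)\le h(\bar x)+3\Delta/4\le h(X)$. Using Lemma 2.1(b) in this case, and $\|\nabla h(X)\|\le1$ otherwise, we get almost surely

$$\langle\nabla h(X),x-\bar x-e\rangle\ge\frac{\gamma\Delta^2}8-\frac{16\sigma_0\|Z\|}\Delta.$$

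Thus $\langle\nabla h_{\sigma_0}(x),x-\bar x-e\rangle\ge\gamma\Delta^2/16$.

By Lemma 2.2, one round gives a vector $g$ within $\gamma\Delta^2/64$ of $\nabla h_{\sigma_0}(x)$. Then $\langle g,x-\bar x-e\rangle>0$ for all such $e$, so $g\ne0$ and $\langle g/\|g\|,x-\bar x\rangle\ge\Delta/2$. Therefore the step

$$x\leftarrow P_{B_1}\Big(x-\frac\Delta2\frac g{\|g\|}\Big)$$

decreases $\|x-\bar x\|^2$ by at least $\Delta^2/4$. Start from $0$, and leave $x$ unchanged if $g=0$. The point of least value among the first $\lfloor4/\Delta^2\rfloor+1$ iterates has the required property. The failure probability is divided equally among the rounds. $\square$

The main algorithm is used when $\kappa\ge n^{1/4}$. With $c_0=10^{-4}$, its parameters are

$$\sigma=\frac{c_0\gamma}{\sqrt n},\quad\zeta=c_0\gamma,\quad\Delta=(\gamma\sigma)^{1/4},\quad\lambda=\frac\gamma\Delta,\quad\alpha=c_0\Delta^2,\quad M=\frac{1+2\lambda}\sigma.$$

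It keeps a point $x$ of small value and an estimate $z$ of $\bar x$. Each round is spent on a proximal subproblem whose center is the whole segment $S=[x,z]$, with objective

$$\Psi(w)=h_\sigma(w)+\frac\lambda\sigma\operatorname{dist}(w,S)^2. \tag{3.4}$$

Searching a segment in order to accelerate without convexity is an idea used in [12]. The update of $z$ has the form found in Nesterov's method for strongly convex functions [20].

---

**Algorithm 1** Parallel proximal method for strongly quasiconvex functions

**Step 0.** Use Proposition 3.3 to find $x\in B_1$ with $h(x)\le h(\bar x)+\Delta$. Set $z=0$ and $j=0$.

**Step 1.** Set $S=[x,z]$ and $w=x$. Perform the round of queries of Lemma 2.2, where $A$ subdivides $S$ into pieces of length at most $\sigma$ and $J=\lceil M/\zeta^2\rceil+1$.

**Step 2.** If $\operatorname{dist}(w,S)\ge\sigma/2$, set $x=w$ and go to Step 1 (a *descent round*).

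**Step 3.** Let $G=\frac{2\lambda}\sigma(P_Sw-w)$, and let $g$ estimate $\nabla h_\sigma(w)$ within $\zeta$. If $\|g-G\|>4\zeta$, replace $w$ by $w-(g-G)/M$ and go to Step 2.

**Step 4.** Replace $z$ by $(1-\alpha)z+\alpha w-\frac\alpha\gamma G$, and $j$ by $j+1$. If $j\ge4/\alpha$, STOP and return $z$. Otherwise, go to Step 1.

---

Steps 2–4 make no oracle calls, since every request in Step 3 lies within $\sigma$ of $A$.

**Proposition 3.4** *Assume (M) and $\kappa\ge n^{1/4}$. Suppose that Step 0 succeeds and that all estimates in Step 3 have error at most $\zeta$. Then:*

- *(a) each round contains at most $J$ requests, and there are at most $8/\Delta^2$ descent rounds;*
- *(b) the returned point satisfies $\|z-\bar x\|\le1/5$.*

*Proof* (a) Since $\kappa^2\ge\sqrt n$, we have $\Delta^4\ge c_0\gamma^4$, so $\sigma\sqrt n=c_0\gamma\le\Delta$. Hence $h_\sigma(x)\le h(\bar x)+2\Delta$ after Step 0, while $\Psi\ge h_\sigma\ge h(\bar x)$ everywhere.

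The gradient $\nabla\Psi(w)=\nabla h_\sigma(w)-G$ is $M$-Lipschitz, and $d=g-G$ is within $\zeta$ of it. If $\|d\|>4\zeta$, then

$$\Psi(w-d/M)\le\Psi(w)-\frac{\|d\|^2-\zeta\|d\|}M+\frac{\|d\|^2}{2M}\le\Psi(w)-\frac{4\zeta^2}M.$$

Thus $\Psi(w)\le\Psi(x)=h_\sigma(x)$ throughout a round. A descent round therefore lowers $h_\sigma(x)$ by at least $\lambda\sigma/4=\Delta^3/4$, and other rounds leave $x$ unchanged. Both bounds in (a) follow.

(b) Each move of $w$ has length at most $(1+\zeta+\lambda)/M\le2\sigma$. So a descent round ends within $3\sigma$ of $S$. By (a), these excursions add up to at most

$$24\sigma/\Delta^2=24\sqrt{\sigma/\gamma}\le1/4.$$

Consequently, as long as $\|z-\bar x\|\le1$, we have $\|x-\bar x\|\le9/4$, and $\|w-\bar x\|\le3$ in Step 3.

In Step 4 we have $\|G\|\le\lambda$ and $\|G-\nabla h_\sigma(w)\|\le5\zeta$. Since $z\in S$, the projection inequality gives $\langle G,z-w\rangle\ge0$. By (3.3),

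$$\langle G,w-\bar x\rangle\ge\frac\gamma2\|w-\bar x\|^2-19c_0\gamma.$$

Write $z^+$ for the updated point. Using convexity of the squared norm and $\alpha\lambda^2/\gamma^2=c_0$, we obtain

$$\begin{aligned}\|z^+-\bar x\|^2&\le(1-\alpha)\|z-\bar x\|^2+\alpha\|w-\bar x\|^2-\frac{2\alpha}\gamma\langle G,(1-\alpha)(z-w)+w-\bar x\rangle+\frac{\alpha^2\lambda^2}{\gamma^2}\\&\le(1-\alpha)\|z-\bar x\|^2+39c_0\alpha.\end{aligned}$$

By induction, $\|z-\bar x\|\le1$ always holds. At termination, $\|z-\bar x\|^2\le e^{-4}+39c_0<1/25$. $\square$

We can now state the upper bound.

**Theorem 3.1** *Assume (M) and let $\nu\in\,]0,1[$. A randomized algorithm finds $\hat x$ with $\|\hat x-\bar x\|\le R/5$, with probability at least $1-\nu$, in*

$$O\big(\min\{\kappa^2,\ n^{1/4}\kappa\}\big)$$

*rounds of value queries. The numbers of queries and of arithmetic operations are polynomial in $n$, $\kappa$ and $1/\nu$.*

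*Proof* If $\kappa<n^{1/4}$, apply Proposition 3.3 with $\Delta=\gamma/200$, and then Lemma 2.1(a). Otherwise run Algorithm 1. By Propositions 3.3 and 3.4 it uses $O(\Delta^{-2})=O(n^{1/4}\kappa)$ rounds, each of polynomial cost. Allow failure probability $\nu/2$ in Step 0 and divide $\nu/2$ equally among the other rounds. If one of the bounds proved above is exceeded, which requires a failed estimate, stop with an arbitrary output. $\square$

The result carries over to equilibrium problems under a condition of the type used in [13], with a larger constant.

**Corollary 3.1** *Assume (H1)–(H6) and $210\eta\le\gamma$, and let $0<r\le R/2$. With probability at least $2/3$, a point within $r$ of $\bar x$ can be found in $O(n^{1/4}L/(\gamma r))$ rounds of value queries, of width polynomial in $n$ and $L/(\gamma r)$.*

*Proof* Let $y$ minimize $f(0,\cdot)$ on $K$, and let $d=\|y-\bar x\|$. Lemma 2.1(a), (H4) and $f(y,\bar x)\le0$ give

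$$\frac\gamma8d^2\le f(0,\bar x)-f(0,y)\le\eta\big((R+d)^2+d^2\big).$$

If $d\ge R/4$, the right side is at most $26\eta d^2<\gamma d^2/8$, a contradiction. So $f(0,\cdot)$ satisfies (M) with $5R/4$ in place of $R$. Theorem 3.1 yields a point $\hat x$ within $R/4$ of $y$, hence within $R/2$ of $\bar x$.

The ball of radius $5R$ around $\hat x$ lies in $K$, so we can repeat the procedure on it with $R/2$ in place of $R$. The numbers of rounds form a geometric series, and the failure probability is divided among its terms. $\square$

**Remark 3.1** Deterministic first-order methods of width one need $\Omega(\min\{n,\kappa^2\})$ rounds even for strongly convex functions (see [19,20]). Theorem 3.1 improves on this when $n^{1/4}\ll\kappa\ll n^{3/4}$. Subject to (M), it covers fractional min–max problems with nonnegative strongly convex numerators and positive bounded concave denominators, whose objectives are strongly quasiconvex by [10, Propositions 9 and 11].

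## 4 Examples of Problems Requiring Many Rounds

As in [4,18], the examples depend on random orthonormal vectors $v_1,\dots,v_N$, and an algorithm learns at most one of them per round. The difficulty is to make $N$ almost as large as $n$ while keeping the problem well conditioned.

In the first example, the vector $v_j$ enters the bifunction only when an implicitly defined level $t(x)$ exceeds $j$. The same level gives pseudomonotonicity.

**Example 4.1** Let $400\le N\le n$, and put

$$\Lambda=2+2\ln(2N^2),\qquad\mu=\frac1{N\Lambda},\qquad R_0=(\Lambda+1)\sqrt N,\qquad K=B_{10R_0}.$$

Note that $\Lambda\ge27$ and $\mu\|x\|\le1$ on $K$. For $x\in\mathbb R^n$, let

$$\psi_j(x)=\exp\Big(1-\langle v_j,x\rangle+\frac\mu2\|x\|^2\Big).$$

The function $t\mapsto\sum_j(t-j)_+\psi_j(x)$ increases strictly from $0$ to $+\infty$ on $[1,+\infty[$. Hence there is a unique $t(x)>1$ with

$$\sum_{j=1}^Np_j(x)=1,\qquad p_j(x):=(t(x)-j)_+\,\psi_j(x). \tag{4.1}$$

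Set $T(x)=\sum_jp_j(x)v_j$, and consider the mixed variational inequality given by

$$f(x,y)=\frac\mu2\|y\|^2-\frac\mu2\|x\|^2-\langle T(x),y-x\rangle=\sum_{j=1}^Np_j(x)\ln\frac{\psi_j(y)}{\psi_j(x)}. \tag{4.2}$$

Each $f(x,\cdot)$ is strongly convex with modulus $\mu$, and its gradient $\mu y-T(x)$ has norm at most $2$ on $K$. So (H3) and (H5) hold with $\gamma=\mu$ and $L=2$.

For (H2), Jensen's inequality gives

$$e^{f(x,y)}\le\sum_jp_j(x)\frac{\psi_j(y)}{\psi_j(x)}=\sum_j(t(x)-j)_+\,\psi_j(y).$$

By (4.1) at $y$, the right side is less than $1$ if $t(x)<t(y)$, and equals $1$ if $t(x)=t(y)$. Therefore

$$f(x,y)\ge0\ \Longrightarrow\ t(y)\le t(x)\ \Longrightarrow\ f(y,x)\le0. \tag{4.3}$$

For (H4), take $x,y$ with $t(x)\le t(y)$, and let $d=\max_j|\ln\psi_j(x)-\ln\psi_j(y)|$. Then $p_j(y)\ge e^{-d}p_j(x)$ for all $j$. Both vectors $p(x)$ and $p(y)$ sum to one, so

$$\|T(x)-T(y)\|\le\sum_j|p_j(x)-p_j(y)|=2\sum_j(p_j(x)-p_j(y))_+\le2d.$$

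Thus $T$ is continuous on $\mathbb R^n$, which gives (H1). On $K$ we have $d\le2\|x-y\|$, so $T$ is $4$-Lipschitz there. Since

$$f(x,z)-f(x,y)-f(y,z)=\langle T(y)-T(x),z-y\rangle,$$

(H4) holds with $\eta=2$.

It remains to locate the solution. By Brouwer's theorem there is $\bar x\in\mathbb R^n$ with $\mu\bar x=T(\bar x)$, and then $f(\bar x,y)=\frac\mu2\|y-\bar x\|^2\ge0$ for all $y$. At $y=\Lambda\sum_jv_j$ every $\psi_j(y)$ equals $1/(2N^2)$, so $t(y)>2N$. By (4.3), $t(\bar x)>2N$.

Write $\bar x=\sum_ja_jv_j$, where $a_j=p_j(\bar x)/\mu>0$. The mean of the $a_j$ is $\Lambda$, and $a_je^{a_j}$ is proportional to $t(\bar x)-j$. The latter numbers differ by a factor of at most $2$, so $|a_i-a_j|\le\ln2$. Hence

$$\Lambda-1\le a_j\le\Lambda+1,\qquad j=1,\dots,N. \tag{4.4}$$

In particular, (H6) holds with $R=R_0$. The two ratios for this example are

$$\frac\eta\gamma=2N\Lambda,\qquad\frac L{\gamma R_0}\le2\sqrt N. \tag{4.5}$$

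**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Every randomized algorithm of width $Q$ which uses the section oracle and halves the distance under (H1)–(H6) has at least*

$$\left\lfloor c\,\min\left\{\kappa^2,\ \frac\tau{\ln(e+\tau)},\ \frac n{\ln n\,\ln(nQ)}\right\}\right\rfloor$$

*rounds. This remains true for continuous bifunctions which are strongly convex in the second argument.*

*Proof* Let $N$ be the largest positive integer such that

$$4N\le\kappa^2,\qquad2N\Lambda\le\tau,\qquad4N\Lambda\ln(8Qn)\le n.$$

If there is none, or if $N<400$, the stated bound is zero for small $c$. Otherwise $N$ is at least a constant multiple of the minimum in the statement, and it suffices to show that $D\le N/4$ rounds are not enough.

By (4.5), Example 4.1 becomes an admissible problem after rescaling its variables and values, so we work in the units of the example. Choose the orthonormal system $v_1,\dots,v_N$ uniformly at random.

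Let $f_k$ be defined as $f$, with the same $\mu$, but with all sums restricted to $j\le k$. If

$$\langle v_k,x\rangle\le\sqrt\mu\,\|x\|, \tag{4.6}$$

then $\psi_k(x)\ge e^{1/2}>1$, and (4.1) forces $t(x)<k+1$. All terms with $j>k$ then vanish, so $f(x,\cdot)=f_k(x,\cdot)$.

Consider the auxiliary run in which the queries of round $k$ are answered according to $f_k$. Apart from the seed, these queries depend only on $v_1,\dots,v_{k-1}$, and the output $\hat x$ depends only on $v_1,\dots,v_D$. Let $\mathcal E$ be the event that, for every $k\le D$, all queries of round $k$ satisfy (4.6), and that $\langle v_j,\hat x\rangle\le\sqrt\mu\|\hat x\|$ for all $j>D$.

Given $v_1,\dots,v_{k-1}$, each later vector is uniform on the unit sphere of a subspace of dimension at least $n/2$. By Lemma 2.3,

$$\mathbb P(\mathcal E^c)\le(QD+N)\,e^{-n\mu/4}\le1/4.$$

On $\mathcal E$, induction on $k$ shows that the true run coincides with the auxiliary one.

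Suppose that $\mathcal E$ occurs and $\|\hat x-\bar x\|\le R_0/2$. Then $\|\hat x\|\le3R_0/2$, so for $j>D$,

$$\langle v_j,\hat x\rangle\le\frac{3(\Lambda+1)}{2\sqrt\Lambda}\le0.29(\Lambda+1).$$

By (4.4), $\langle v_j,\bar x\rangle\ge0.92(\Lambda+1)$. Therefore

$$\|\hat x-\bar x\|\ge0.63(\Lambda+1)\sqrt{3N/4}>R_0/2,$$

a contradiction. So the average success probability is at most $1/4$, and the same bound holds for some fixed choice of $v_1,\dots,v_N$. $\square$

Together with Proposition 3.1, this determines the number of rounds.

**Corollary 4.1** *Under (H1)–(H6) and with the section oracle, the least number of rounds of width $Q$ needed to halve the distance is $\min\{n,\kappa^2,1+\eta/\gamma\}$, up to factors polylogarithmic in $n$, $Q$ and $\vartheta$.*

**Remark 4.1** (i) By (4.3), the operator $F(x)=\mu x-T(x)$ satisfies

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\frac\mu2\|y-x\|^2.$$

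So the lower bound also applies to Lipschitz strongly pseudomonotone variational inequalities.

(ii) It also covers the regularized equilibrium subproblems of [13, Algorithm 2], for parameters $\beta\le1/(4\eta)$. In Example 4.1 this means $\beta\le1/8$, and the subproblem centered at $x$ is the contraction equation $z=P_K(x-\beta F(z))$. Let $x$ satisfy (4.6), and let $z$ solve this equation for $f_k$, whose operator we denote by $T_k$. Since $K$ is a ball, $z=\theta(x+\beta T_k(z))$ for some $\theta\in\,]0,1]$. Hence $\langle v_k,z\rangle\le\sqrt\mu\|z\|+2\beta$ and $\psi_k(z)>1$. Thus $z$ also solves the subproblem for $f$, and the proof is unchanged.

The second example is a minimization problem. In the convex construction of [18], successive affine pieces are shifted so that each one hides the later ones. Quasiconvexity lets us flatten the pieces in the region where they must be hidden, so much smaller shifts suffice. We combine this with a version of the wall function of [4], which makes queries far from the known subspace uninformative.

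**Example 4.2** Let $100\le N\le n$, $a=1/\sqrt N$, $0<\delta\le a/8$ and $s=1/(40(1+\delta^2N^2))$. Define

$$q_j(x)=\frac a2-\langle v_j,x\rangle+\frac a2\|x\|^2,\qquad\varphi_j(q)=sq+\Big(1-\frac jN\Big)\min\Big\{q_+,\frac a4\Big\},$$

$$W(x)=\max\big\{\langle g,x\rangle+ag_0:\ \|g\|^2+g_0^2\le1,\ \ |\langle g,v_j\rangle|\le\delta\text{ for }j\le N\big\},$$

$$\omega(x)=W(x)-\delta\sqrt N-a+\frac a2(\|x\|^2-1),$$

and let $h=\max\{\omega,\varphi_1\circ q_1,\dots,\varphi_N\circ q_N\}$.

The functions $\omega$ and $q_j$ are strongly convex with modulus $a$, and they are $2$-Lipschitz on $B_{10}$. The slopes of $\varphi_j$ lie in $[s,2]$. Hence $h$ is $4$-Lipschitz on $B_{10}$ and strongly quasiconvex with modulus $sa$.

Let $\bar x=a\sum_jv_j$, a unit vector. Then $q_j(\bar x)=0$ for all $j$ and $\omega(\bar x)\le0$. The mean of the numbers $q_j(x)$ is $\frac a2\|x-\bar x\|^2$. Thus $h(\bar x)=0$ and $h>0$ elsewhere. With $R=1$,

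$$\frac L{\gamma R}=160\sqrt N\,(1+\delta^2N^2). \tag{4.7}$$

Let $\Pi_k$ be the projection onto the orthogonal complement of $v_1,\dots,v_{k-1}$. Put $\rho_k(x)=(\|\Pi_kx\|^2+a^2)^{1/2}$, and consider the open set

$$U_k=\{x:\ |\langle v_j,x\rangle|<\delta\rho_k(x)\text{ for all }j\ge k\}.$$

Define $W_k$ and $\omega_k$ as $W$ and $\omega$, keeping only the constraints with $j<k$. The function $h_k=\max\{\omega_k,\varphi_1\circ q_1,\dots,\varphi_k\circ q_k\}$ depends only on $v_1,\dots,v_k$.

**Proposition 4.1** *On $U_k$ we have $q_k\ge a/4$ and $h=h_k$.*

*Proof* Fix $x\in U_k$ and write $\rho=\rho_k(x)\le\|x\|+a$. Then

$$q_k(x)\ge\frac a2-\delta a-\delta\|x\|+\frac a2\|x\|^2\ge\frac a2-\delta a-\frac{\delta^2}{2a}\ge\frac a4.$$

In the problem defining $W_k(x)$, we may replace $(\Pi_kg,g_0)$ by the vector of the same length along $(\Pi_kx,a)$ without decreasing the objective. So some maximizer has $\Pi_kg=\theta\,\Pi_kx/\rho$ with $\theta\in[0,1]$. Since $x\in U_k$, this maximizer satisfies the remaining constraints. Hence $W(x)=W_k(x)$. The feasible choice $(g,g_0)=(\Pi_kx,a)/\rho$ shows that $W_k(x)\ge\rho$.

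Now let $l>k$ and $\rho_0=a(2\delta N+3)$. We distinguish two cases.

(i) Suppose that $\rho\le\rho_0$. The choice of $s$ gives $s(q_l(x)-q_k(x))\le2s\delta\rho_0\le a/(4N)$. Since $q_k(x)\ge a/4$,

$$\varphi_l(q_l(x))\le sq_k(x)+\frac a{4N}+\Big(1-\frac lN\Big)\frac a4\le\varphi_k(q_k(x)).$$

(ii) Suppose that $\rho>\rho_0$. We have $\varphi_l(q_l(x))\le\frac{3a}4+\delta\rho+\frac a2\|x\|^2$, so

$$\omega(x)-\varphi_l(q_l(x))\ge(1-\delta)\rho-\delta\sqrt N-\frac{9a}4\ge0.$$

In both cases the piece with index $l$ can be dropped from the maximum. $\square$

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Consider randomized algorithms of width $Q$ with the local oracle, applied to $L$-Lipschitz functions on $B_{10R}$ with a minimizer in $B_R$. Let $m=n/\ln(nQ)$.*

- *(a) Halving the distance for all such functions which are strongly quasiconvex with modulus $\gamma$ requires at least $\lfloor c\min\{\kappa^2,(\kappa m)^{2/5},m\}\rfloor$ rounds.*
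- *(b) Finding $\hat x\in B_{10R}$ with $h(\hat x)\le\min h+\varepsilon LR$, with probability at least $2/3$, for all such functions which are strictly quasiconvex requires at least $\lfloor c\min\{\varepsilon^{-2},m\}\rfloor$ rounds.*

*Proof* Put $\delta^2=4\ln(8Qn^2)/n$, and take $100\le N\le1/(64\delta^2)$. Use Example 4.2 with a uniformly random orthonormal system, and suppose that $D+1\le N/2$.

As in the proof of Theorem 4.1, consider the auxiliary run in which round $k$ is answered according to $h_k$. By Lemma 2.3, outside an event of probability at most $2Qn^2e^{-n\delta^2/4}=1/4$, every query of round $k$ lies in $U_k$, and $\hat x\in U_{D+1}$. These sets are open, so Proposition 4.1 shows that the true run then coincides with the auxiliary one. It also gives

$$h(\hat x)\ge\varphi_{D+1}(a/4)\ge a/8. \tag{4.8}$$

Moreover, $\|\hat x-\bar x\|>1/2$. Otherwise $\rho_{D+1}(\hat x)\le2$, so $|\langle v_j,\hat x\rangle|\le a/4$ for $j>D$, and then $\|\hat x-\bar x\|\ge\frac{3a}4\sqrt{N/2}>1/2$.

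For (a), take the largest $N\le1/(64\delta^2)$ for which the ratio (4.7) is at most $\kappa$, and rescale. For (b), use the function $\frac{LR}4h(\cdot/R)$. By (4.8) its error is at least $LR/(32\sqrt N)$, so we take the largest $N\le1/(64\delta^2)$ with $N<(32\varepsilon)^{-2}$. In either case, if no $N\ge100$ is available, the stated bound is zero for small $c$. $\square$

**Remark 4.2** Let $Q$ be polynomial in $n$.

(i) For $\kappa\le m^{1/4}$, part (a) recovers the order of the convex lower bound in [4]. So the threshold $\kappa\approx n^{1/4}$, beyond which Theorem 3.1 improves on $\kappa^2$, is optimal up to logarithms. For $\kappa\ge n^{3/2}$, part (a) gives $\Omega(n/\ln n)$ rounds, while the center of gravity method needs $O(n\ln(2\kappa))$.

(ii) Take $\varepsilon=n^{-1/2}$. Lipschitz convex functions can be minimized in $n^{2/3}$ rounds, up to logarithms [4], while part (b) requires $\Omega(n/\ln n)$ rounds. It is observed in [13] that no transformation of fractional min–max problems into convex ones is known. For general Lipschitz quasiconvex functions given by a local oracle, no such transformation can preserve dimension, relative accuracy and rounds up to polylogarithmic factors while keeping the width polynomial. This does not exclude transformations which use an explicit formula for the objective.

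(iii) Two questions remain open. For strongly quasiconvex minimization with $n^{1/4}\ll\kappa\ll n^{3/2}$, the lower bound $(\kappa n)^{2/5}$ and the upper bound $\min\{n^{1/4}\kappa,n\}$ do not match. Also, Theorem 4.1 concerns pseudomonotone bifunctions, and we do not know whether it holds for bifunctions which are both monotone and convex in the second argument.
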